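# LEARNING RANDOM LOW-RANK ATOMS IN POLYNOMIAL TIME FROM DETERMINISTIC, WELL-CONDITIONED AND INCOHERENT SPARSE CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known polynomial-time methods for recovering an overcomplete dictionary at high sparsity rely on a probabilistic model of the sparse codes. We show that low-rank structure in the atoms can replace such a model. Let the atoms be polynomially many random $\sqrt n\times\sqrt n$ matrices of bounded rank. Let the code matrix be *any* fixed matrix with bounded condition number, nonzero entries of order one, between $1$ and $n^{1-\delta}$ nonzeros per column, and inner products of magnitude at most $n^{1/2-\delta}$ between distinct columns. From a sufficiently large polynomial number of signals, our algorithm recovers all atoms and codes to relative error $n^{-\delta/100}$. It needs no initial estimate and runs in polynomial time, although the exponent is large. Under the same conditions on the codes, no method can always recover an unstructured Gaussian dictionary. The guarantee extends to randomly missing pixels.

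***Index Terms*—** Dictionary learning, low-rank atoms, deterministic codes, global recovery, inpainting.

## 1. INTRODUCTION

In dictionary learning (DL), one observes $Y=DX\in\mathbb R^{n\times N}$ and seeks the dictionary $D\in\mathbb R^{n\times J}$ and the codes $X\in\mathbb R^{J\times N}$, whose columns have at most $s$ nonzeros. Ravishankar, Moore, Nadakuditi and Fessler [1] proposed modeling the atoms (columns of $D$) as low-rank matrices after reshaping. They proved conditional convergence of a block coordinate descent method to the set of critical points, and observed better reconstructions in inverse problems. Their work leaves open whether low-rank atoms make recovery possible where it otherwise is not.

Efficient recovery guarantees for unstructured dictionaries depend on the statistics of $X$. The methods in [2–4] use random codes and reach sparsity about $\sqrt n$. Nearly linear sparsity is reached in [5–7]. The sum-of-squares methods [5, 6] require that distinct coefficients are rarely large together and that all non-square moments of a given degree vanish, while [7] uses random supports. Awasthi and Vijayaraghavan [8] allow arbitrary supports, but need random symmetric values and additional samples with random supports. The recent method in [9] is analyzed for orthogonal dictionaries when every binary $s$-sparse code is present.

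Spielman, Wang and Wright [2] asked for deterministic assumptions on $X$ that permit recovery. Such assumptions are known to give uniqueness [10] or local optimality [11], without an efficient global algorithm. Bhaskara and Tai [12] handle general codes, but approximate the data with a larger dictionary instead of recovering $D$. For low-rank atoms, algebraic methods [13–15] need no model for $X$. However, they require linearly independent atoms, so $J\le n$.

In this work, we give a polynomial-time algorithm for random atoms of bounded rank that uses no randomness in $X$. It allows any polynomial overcompleteness and, for square atoms, sparsity $n^{1-\delta}$. The main requirements are that $X$ is well conditioned, has significant entries of order one, and has many weakly correlated columns. Subject to these, the supports, signs and magnitudes may all be chosen by an adversary who does not see $D$. To our knowledge, this is the first such guarantee. We also show that it fails for unstructured atoms, even with unlimited computation, and we extend it to the inpainting setting of [1].

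The proof rests on two observations. First, disjoint submatrices of a signal are independent two-sided sketches of one diagonal matrix, and averaged Kronecker products of these sketches expose the large moments of the codes. Second, good conditioning forces the large moments into a rigid pattern, which a semidefinite program can capture.

Several tools are borrowed. The use of independent views is familiar from moment methods [16]. Lemma 1 is a variant of stable-rank approximate matrix multiplication [17]. Rounding a spectrally constrained relaxation by a Gaussian contraction is due to Ma, Shi and Steurer [6]. Our pruning rule follows Arora, Ge, Kannan and Moitra [18].

## 2. PROBLEM FORMULATION AND ALGORITHM

This section states the model, develops the algorithm step by step, and then gives the recovery guarantees.

### 2.1. Dictionary Learning Problem Formulation

Let $n=n_1n_2$ and $p=\min(n_1,n_2)$, and let $R(\cdot)$ reshape a vector into an $n_1\times n_2$ matrix. The atoms are

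$$R(d_j)=\sum_{t=1}^r\sigma_{jt}\,a_{jt}b_{jt}^T,\qquad a_{jt}\sim\mathcal N(0,I/n_1),\quad b_{jt}\sim\mathcal N(0,I/n_2),\tag{1}$$

with all factors independent. The weights $\sigma_{j1}\ge\dots\ge\sigma_{jr}\ge0$ are fixed and unknown, and $\sum_t\sigma_{jt}^2=1$.

The matrix $X$ is fixed, with columns $x_i$ and rows $c_j\in\mathbb R^N$. Fix constants $\varepsilon\in(0,1)$, $K\ge1$ and an even $m\ge2$, and suppose $r\le K$ and $n_1,n_2,N\le p^K$. A parameter $\alpha\in(0,1]$ represents the fraction of signals that use a given atom. We write

$$\operatorname{Av}_i=\frac1{\alpha N}\sum_{i=1}^N,\qquad \langle f,g\rangle_\alpha=\operatorname{Av}_i f_ig_i,\qquad \|f\|_\alpha^2=\langle f,f\rangle_\alpha .$$

Our assumptions on $X$ are as follows.

- **(A1)** $K^{-1}I\preceq \operatorname{Av}_i x_ix_i^T\preceq KI$.
- **(A2)** $\operatorname{Av}_i|x_i(j)|\le K$ and $\operatorname{Av}_i|x_i(j)|^{2m}\le K$ for all $j$.
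- **(A3)** $\|x_i\|_2^2\le p^{2-\varepsilon}$ for all $i$.
- **(A4)** $\operatorname{Av}_i\operatorname{Av}_l\langle x_i,x_l\rangle^m\le h^m$, where $h=p^{1-\varepsilon/2}$.

Assumption (A1) bounds the condition number, so atoms are used comparably often. Assumptions (A2) and (A3) express approximate sparsity. For large $m$, (A4) says roughly that inner products of codes stay below $p$. This leaves room for inner products of order $\sqrt s$, so many codes may share their entire support. Corollary 1 gives simpler sufficient conditions.

The algorithm is given $Y,r,\alpha,K,m,\varepsilon$. We take $p$ large, and "whp" means with probability $1-p^{-\omega(1)}$. Union bounds over polynomially many such events are implicit. The algorithm uses a small constant $\zeta>0$ that depends only on $K$ and $m$. Constants in $O(\cdot)$ depend on $K,m,\varepsilon$, *but not on $\zeta$*. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\odot$ is the element-wise product.

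### 2.2. Algorithm and Computational Cost

The algorithm first lists rough candidates for parts of the atoms (*initialization step*). It then converts them into one estimate for each row of $X$ (*sparse coding step*). Finally, it refines these estimates and computes the atoms (*dictionary atom update step*).

#### 2.2.1. Bands and Moments

Set

$$q=\lceil p^{1-\varepsilon/8}\rceil,\qquad H=p^{1-\varepsilon/4},\qquad \eta_0=q^{-1/2}\log^2p,\qquad \eta=\sqrt H\,\eta_0 .$$

Thus $H/h\to\infty$ and $\eta\sim p^{-\varepsilon/16}\log^2p$. Let $\Omega=[J]\times[r]$, and define $z_i\in\mathbb R^\Omega$ by $z_i(j,t)=\sigma_{jt}x_i(j)$. The map $x_i\mapsto z_i$ is a linear isometry.

Divide the rows of $R(y_i)$ into disjoint *bands* of $q$ rows, and do the same for the columns. Let $Y_i^{uv}$ be the submatrix in row band $u$ and column band $v$, multiplied by $\sqrt n/q$. Then

$$Y_i^{uv}=A_u\operatorname{diag}(z_i)B_v^T,\tag{2}$$

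where all $A_u,B_v\in\mathbb R^{q\times\Omega}$ are independent with i.i.d. $\mathcal N(0,1/q)$ entries. A band is *new* if it has not yet been read. Its matrix is then independent of everything computed so far.

For $\varphi\in\mathbb R^N$, put $z[\varphi]=\operatorname{Av}_i\varphi_iz_i$ and $Y^{uv}[\varphi]=\operatorname{Av}_i\varphi_iY_i^{uv}$. By (A1),

$$\|z[\varphi]\|\le\sqrt K\,\|\varphi\|_\alpha.\tag{3}$$

We use two inequalities from [19]. For fixed $N_1\times N_2$ matrices $F_k$ and independent standard normal $g_k$,

$$\mathbb P\Big(\big\|\textstyle\sum_k g_kF_k\big\|\ge t\Big)\le(N_1+N_2)e^{-t^2/2V},\tag{4}$$

where $V=\max(\|\sum F_kF_k^T\|,\|\sum F_k^TF_k\|)$. For independent, centered, symmetric $N_1\times N_1$ matrices with $\|Z_k\|\le b$ and $\|\sum\mathbb EZ_k^2\|\le V$,

$$\mathbb P\Big(\big\|\textstyle\sum_k Z_k\big\|\ge t\Big)\le2N_1e^{-t^2/(2V+2bt/3)}.\tag{5}$$

A *sketch* is a $q'\times\Omega$ matrix with i.i.d. $\mathcal N(0,1/q')$ entries, where $q\le q'\le p^K$.

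**Lemma 1** *Let $F$ be a fixed matrix of polynomial size, formed by stacking blocks $F_k$, $k\in\Omega$, vertically. Suppose $\|F\|\le1$ and $\|\sum_kF_kF_k^T\|\le H'$, where $1\le H'\le H$. For a sketch $A$, whp*

$$\|F^T((A^TA-I)\otimes I)F\|\le\sqrt{H'}\,\eta_0 .$$

*Proof:* The matrix $F^T(A^TA\otimes I)F$ is a sum of $q'$ independent copies of $G^TG/q'$, where $G=\sum_kg_kF_k$. Its mean is $F^TF$. By (4), whp each summand has norm at most $b=H'\log^2p/q'$. Replacing summands of larger norm by zero changes the mean by $p^{-\omega(1)}$, again by (4). The truncated summands lie between $0$ and $bI$, so their second moments sum to at most $bF^TF\preceq bI$. Apply (5) with $t=\frac12\sqrt b\log p=o(1)$. ∎

Taking $F$ to be a vector and polarizing shows that, for fixed $y,y'\in\mathbb R^\Omega$, whp

$$|y^T(A^TA-I)y'|\le\eta_0\|y\|\|y'\|.\tag{6}$$

For a tensor $T\in\mathbb R^{\Omega^\ell}$ and $Q\subseteq[\ell]$, a *$Q$-slice* is obtained by fixing the indices outside $Q$. We call $T$ *$\beta$-spread* if, for every $Q$ including $Q=\emptyset$, every $Q$-slice has sum of squares at most $\beta^2H^{|Q|}$.

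**Lemma 2** *Let $T$ be fixed and $\beta$-spread, with $\ell\le2m$. Let $\mathbf A$ and $\mathbf B$ be $\ell$-fold Kronecker products whose factors are identity matrices or mutually independent sketches. Then whp*

*(a) $\|\mathbf A\operatorname{diag}(T)\mathbf B^T\|\le(1+o(1))\beta$;*

*(b) $\|\operatorname{diag}(T)(\mathbf A^T\mathbf A-I)\operatorname{diag}(T)\|=O(\eta\beta^2)$.*

*Proof:* View $\operatorname{diag}(T)$ as an array with $\ell$ row indices and $\ell$ column indices. An *$e$-flattening* is the matrix obtained by moving $e$ of these indices to the opposite side.

Suppose the row indices in $Q_1$ and the column indices in $Q_2$ are moved. Each position outside the symmetric difference $Q_1\triangle Q_2$ still has one index on each side, and these must agree. The flattening is therefore block diagonal, and each block contains the entries of one $(Q_1\triangle Q_2)$-slice. Hence every $e$-flattening has norm at most $\beta H^{e/2}$.

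Now apply the sketches one at a time, and consider only flattenings that move no index already sketched. Suppose each such $e$-flattening has norm at most $\beta'H^{e/2}$, and the next sketch $A$ acts on a row index. Let $F$ be an $e$-flattening that leaves this index in place, and split it into blocks $F_k$ along that index. Placing the blocks side by side gives an $(e+1)$-flattening, so $\|\sum F_kF_k^T\|\le\beta'^2H^{e+1}$. Conditionally on the earlier sketches, Lemma 1 gives

$$\|F^T((A^TA-I)\otimes I)F\|\le\eta\beta'^2H^e.\tag{7}$$

The hypothesis thus persists with $\beta'\sqrt{1+\eta}$ in place of $\beta'$. Column indices are handled by transposition. Taking $e=0$ after at most $2\ell$ steps proves (a). For (b), apply only the row sketches and telescope (7) with $e=0$. ∎

Let $M=\operatorname{Av}_i z_i^{\otimes m}$, a symmetric tensor. Let $e_{j1}\in\mathbb R^\Omega$ be the coordinate vector of $(j,1)$, let $\mathbf e_j=e_{j1}^{\otimes m}$, and let $\mu_j=\langle M,\mathbf e_j\rangle$.

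**Lemma 3** *Every $Q$-slice of $M$ has sum of squares at most $K^2h^{|Q|}$. If $|Q|=1$, the sum is at most $K^2$. Moreover, $K^{-3m}\le\mu_j\le K$.*

*Proof:* By (A2) and interpolation, $\operatorname{Av}_i|z_i(k)|^t\le K$ for $1\le t\le2m$. Given the fixed indices $k_u$ of a slice, let $\varphi_i=\prod_{u\notin Q}z_i(k_u)$. The sum of squares equals

$$\operatorname{Av}_i\operatorname{Av}_l\ \varphi_i\varphi_l\langle x_i,x_l\rangle^{|Q|}.$$

Hölder's inequality and (A4) bound this by $K^{2(m-|Q|)/m}h^{|Q|}$. If $|Q|=1$, the slice is $z[\varphi]$ and $\|\varphi\|_\alpha^2\le K$, so (3) gives the second claim. Finally,

$$K^{-1}\le\operatorname{Av}_i x_i(j)^2\le K^{\frac{m-2}{m-1}}\big(\operatorname{Av}_i x_i(j)^m\big)^{\frac1{m-1}} .$$

Together with $\sigma_{j1}^2\ge1/K$, this gives $\mu_j\ge K^{-3m}$. The case $Q=\emptyset$ gives $\mu_j\le K$. ∎

In particular, $M$ is $K$-spread. For $\mathbf A,\mathbf B$ as in Lemma 2, whp

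$$\big\|\mathbf A\operatorname{diag}(M)\mathbf B^T\mathbf B\mathbf e_j-\mu_j\mathbf A\mathbf e_j\big\|=O(\eta).\tag{8}$$

Indeed, $\mathbf e_j=\mu_j^{-1}\operatorname{diag}(M)\mathbf e_j$, so $y=\operatorname{diag}(M)(\mathbf B^T\mathbf B-I)\mathbf e_j$ has norm $O(\eta)$ by Lemma 2(b). This vector is independent of $\mathbf A$. Applying Lemma 1 to one factor at a time gives $\|\mathbf Ay\|\le2\|y\|$.

#### 2.2.2. Initialization Step

Arrange the bands $1,\dots,2m$ in a cycle, and call each of the $2m$ cyclic intervals of length $m$ a *window*. The complement of a window is a window. For each window $S$, compute

$$W_S=\operatorname{Av}_i\bigotimes_{u\in S}Y_i^{uu}=\mathbf A_S\operatorname{diag}(M)\mathbf B_S^T,\tag{9}$$

where $\mathbf A_S=\bigotimes_{u\in S}A_u$, and likewise for $\mathbf B_S$. Let $\Pi_S$ project onto the left singular vectors of $W_S$ with singular value at least $\zeta$. Extend $\Pi_S$ to $(\mathbb R^q)^{\otimes2m}$ by the identity on the other bands. Set

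$$\Gamma=\sum_S(I-\Pi_S),\qquad\Delta=2(K/\zeta^2)^{2m}.$$

Let $\operatorname{tr}_1$ and $\operatorname{tr}_2$ be the partial traces over the first $m$ and the last $m$ bands. We solve the semidefinite feasibility problem

$$\begin{aligned}\text{(P1)}\quad\text{find }P\ \text{ s.t. }\ &0\preceq P\preceq I,\quad \operatorname{tr}_1P\preceq\Delta I,\quad\operatorname{tr}_2P\preceq\Delta I,\\ &I-P\preceq128m^2(\Gamma+9m\zeta^2I).\end{aligned}$$

Next, draw polynomially many standard Gaussian vectors $g\in\mathbb R^{q^m}$. For each, form the $q^{2m}\times q^m$ matrix $L(g)=P^{1/2}(I\otimes g)$. Take a $\zeta$-net of the unit ball in the span of its $\lceil4\Delta\rceil$ leading right singular vectors. For each net point and each $u\le m$, add the leading left singular vector of its mode-$u$ unfolding, with both signs, to a list for row band $u$.

Repeating this with transposed data gives lists for the column bands. A *seed* $(\hat a_1,\dots,\hat a_m,\hat b_1,\dots,\hat b_m)$ consists of one unit vector from each of the $2m$ lists.

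**Proposition 1** *Whp, (P1) is feasible, and for every $j$ some seed satisfies*

$$\|\hat a_u-A_ue_{j1}\|+\|\hat b_u-B_ue_{j1}\|=O(\zeta),\qquad 1\le u\le m.\tag{10}$$

*Proof:* Call $k\in\Omega^m$ *heavy* if $|M_k|\ge\zeta^2$. Number the complementary pairs of windows by $t=1,\dots,m$. Let $\mathcal U_t\subseteq\Omega^{2m}$ consist of the tuples that are heavy on both windows of pair $t$, and let $\mathcal H=\bigcap_t\mathcal U_t$. Write $\mathbf A=A_1\otimes\dots\otimes A_{2m}$, with columns $\mathbf a_k$. We first show that the projector $P_*$ onto $\operatorname{span}\{\mathbf a_k:k\in\mathcal H\}$ is feasible.

*Near-isometry.* By Lemma 3, a $Q$-slice contains at most $(K/\zeta^2)^2h^{|Q|}$ heavy tuples. A $Q$-slice of $\Omega^{2m}$ therefore contains at most $m(K/\zeta^2)^4h^{|Q|}$ tuples of $\bigcup_t\mathcal U_t$. Since $H/h\to\infty$, the indicators of both sets are $1$-spread. Lemma 2(b) gives

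$$\|\mathbf A\gamma\|=(1+o(1))\|\gamma\|\quad\text{for all }\gamma\text{ supported on }\textstyle\bigcup_t\mathcal U_t.\tag{11}$$

The same holds for each $\mathbf A_S$ on vectors supported on heavy tuples.

*Partial traces.* By the case $|Q|=1$ of Lemma 3, any $m-1$ indices have at most $(K/\zeta^2)^2$ heavy completions. Sliding a window around the cycle shows that either half of a tuple in $\mathcal H$ leaves at most $\Delta/2$ possibilities for the other half.

By (11), $P_*\preceq(1+o(1))\sum_{k\in\mathcal H}\mathbf a_k\mathbf a_k^T$. Tracing out one half leaves at most $(1+o(1))\Delta/2$ times the sum of outer products of the heavy columns on the other half. That sum has norm at most $1+o(1)$. Thus both partial traces of $P_*$ are at most $(1+o(1))(\Delta/2)I$.

*The last constraint.* Let $\Lambda_S$ project onto the span of the heavy columns of $\mathbf A_S$, extended in the same way as $\Pi_S$. Setting the heavy entries of $M$ to zero leaves a $\zeta^2$-spread tensor. Lemma 2(a) then gives $\|(I-\Lambda_S)W_S\|\le2\zeta^2$, and hence $\|(I-\Lambda_S)\Pi_S\|\le2\zeta$. For any unit vector $w$, it follows that

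$$\omega^2:=\sum_S\|(I-\Lambda_S)w\|^2\le2w^T\Gamma w+16m\zeta^2.$$

If $\{S,S^c\}$ is pair $t$, then $\Lambda_S\Lambda_{S^c}w=\mathbf A\gamma_t$ for some $\gamma_t$ supported on $\mathcal U_t$. The two projectors commute, so $\|w-\mathbf A\gamma_t\|\le\omega$. By (11), $\|\gamma_t-\gamma_1\|\le4\omega$.

Let $\gamma$ be the restriction of $\gamma_1$ to $\mathcal H$. Each deleted coordinate vanishes in some $\gamma_t$, so $\|\gamma_1-\gamma\|\le4(m-1)\omega$. Therefore $\|w-\mathbf A\gamma\|\le8m\omega$, which yields

$$I-P_*\preceq128m^2(\Gamma+8m\zeta^2I).$$

So $P_*$ is feasible. The feasible set also contains a ball of inverse polynomial radius about $(1-\zeta^2)P_*+\frac12\zeta^2q^{-m}I$.

*Rounding.* Let $P$ be any feasible point, and fix $j$. Write the normalization of $\mathbf Ae_{j1}^{\otimes2m}$ as $w_1\otimes w_2$, with a unit vector on each half. Since $\|(I-\Pi_S)W_S\|\le\zeta$, equation (8) gives $\|(I-\Pi_S)(w_1\otimes w_2)\|=O(\zeta)$ for every window. The constraints in (P1) now imply

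$$\|L(w_2)w_1\|^2\ge1-O(\zeta^2),\qquad\|L(w_2)\|\le1,\qquad\|L(w_2)\|_F^2=w_2^T(\operatorname{tr}_1P)w_2\le\Delta.$$

Write $g=tw_2+g'$, where $g'\perp w_2$ is independent of $t$. For any orthonormal basis $\{o_k\}$,

$$\sum_kL(o_k)^TL(o_k)=\operatorname{tr}_2P\preceq\Delta I,\qquad\sum_kL(o_k)L(o_k)^T=P\preceq I.$$

By (4), $\|L(g')\|\le t_0:=\sqrt{2\Delta\log(4q^{2m})}$ with probability at least $1/2$. Since $t_0^2$ is at most a constant times $\log p$, this event and $t\ge t_0/\zeta^2$ occur together with probability at least $p^{-C}$, for a constant $C=C(K,m,\zeta)$. Whp they occur for one of $p^{C+1}$ draws.

For that draw, $\|L(g)/t-L(w_2)\|\le\zeta^2$. All singular values of $L(g)/t$ are thus at most $1+\zeta^2$, and those after the first $\lceil4\Delta\rceil$ are at most $\frac12+\zeta^2$. If $\vartheta$ is the distance from $w_1$ to the leading right singular space, then

$$1-O(\zeta^2)\le\|L(g)w_1/t\|^2\le(1+\zeta^2)^2(1-\vartheta^2)+(\tfrac12+\zeta^2)^2\vartheta^2 .$$

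Hence $\vartheta=O(\zeta)$, and some net point is within $O(\zeta)$ of the unit product tensor $w_1$. The leading singular vectors of its unfoldings are within $O(\zeta)$ of the factors of $w_1$, up to sign. Since $\|A_ue_{j1}\|=1+O(\eta_0)$, this proves (10) for the rows. The columns are treated identically. ∎

#### 2.2.3. Sparse Coding Step

Let $\xi_j=\sigma_{j1}c_j$. By (A1),

$$K^{-1}\|w\|\le\big\|\textstyle\sum_jw_j\xi_j\big\|_\alpha\le K\|w\|\qquad\text{for all }w\in\mathbb R^J.\tag{12}$$

Given nonzero vectors $a$ on row band $u$ and $b$ on column band $v$, define $f\in\mathbb R^N$ by

$$f_i=\operatorname{soft}_\eta\!\Big(\frac{a^TY_i^{uv}b}{\|a\|\|b\|}\Big),\qquad\operatorname{soft}_\eta(x)=\operatorname{sign}(x)\max(|x|-\eta,0).\tag{13}$$

**Lemma 4** *Let $\gamma,\gamma'\in\mathbb R^\Omega$ be unit vectors independent of $(A_u,B_v)$, and let $a,b$ be positive multiples of $A_u\gamma$ and $B_v\gamma'$. Then whp $\|f-f^*\|_\alpha=O(\sqrt\eta)$, where*

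$$f_i^*=\langle\gamma\odot\gamma',z_i\rangle,\quad\text{that is,}\quad f^*=\sum_jw_j\xi_j\ \text{ with }\ w_j=\sum_t\frac{\sigma_{jt}}{\sigma_{j1}}\gamma_{jt}\gamma'_{jt}.$$

*Moreover, $\|w\|_1\le1$.*

*Proof:* The last claim is the Cauchy–Schwarz inequality. We may take $a=A_u\gamma$ and $b=B_v\gamma'$. Let $\tilde\gamma=A_u^TA_u\gamma$, so that $\|\tilde\gamma-\gamma\|_\infty\le\eta_0$ by (6). We have $a^TY_i^{uv}b=(\tilde\gamma\odot z_i)^TB_v^TB_v\gamma'$. Applying (6) to $B_v$ and then to $A_u$ gives

$$|a^TY_i^{uv}b-f_i^*|\le\eta_0\|\gamma\odot z_i\|+\eta_0\|\gamma'\odot z_i\|+\eta_0^2\|z_i\|.$$

The first two terms have $\alpha$-norm at most $\eta_0\sqrt K$ as functions of $i$. The third is $o(\eta)$ by (A3). Also $\|a\|\|b\|=1+O(\eta_0)$. So the argument in (13) is $f_i^*+e_i+e_i'$, where $\|e\|_\alpha=O(\eta_0)$ and $|e_i'|\le\eta/2$.

Whenever $|e_i'|\le\eta$, the number $\operatorname{soft}_\eta(f_i^*+e_i')$ lies between $0$ and $f_i^*$ and within $2\eta$ of $f_i^*$. Its squared error is thus at most $2\eta|f_i^*|$. By (A2), $\operatorname{Av}_i|f_i^*|\le K$. The claim follows because $\operatorname{soft}_\eta$ is $1$-Lipschitz. ∎

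Take one new row band $u$ and one new column band $v$. For every seed, compute

$$\psi_i=\prod_{l<m}\hat a_l^TY_i^{ll}\hat b_l,\qquad a=Y^{um}[\psi]\,\hat b_m,\qquad b=Y^{mv}[\psi]^T\hat a_m.\tag{14}$$

Discard the seed if $\min(\|a\|,\|b\|)<\frac12K^{-3m}$. Otherwise, put the vector (13) in a list $\mathcal F$. Negating $\hat b_m$ negates $f$, so $\mathcal F=-\mathcal F$.

We now prune $\mathcal F$, measuring distances in $\|\cdot\|_\alpha$. Let $\rho=C_0\zeta$, for a sufficiently large $C_0=C_0(K,m)$. Keep $f$ if its distance from

$$\operatorname{conv}\{f'\in\mathcal F:\|f'-f\|_\alpha\ge11K^2\rho\}\tag{15}$$

exceeds $9\rho/4$. From the kept vectors, select a maximal family in which distinct members satisfy $\min_\pm\|f\pm f'\|_\alpha\ge1/K$.

**Proposition 2** *Whp exactly $J$ vectors are selected. After relabeling, they satisfy $\|f_j-\chi_j\xi_j\|_\alpha\le12K^2\rho$ with $\chi_j\in\{\pm1\}$.*

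*Proof:* In (14), $a=A_u\gamma$ and $b=B_v\gamma'$, where

$$\gamma=z[\psi]\odot B_m^T\hat b_m,\qquad\gamma'=z[\psi]\odot A_m^T\hat a_m .$$

These vectors are independent of the new bands. Lemma 4, applied to their normalizations, shows that *every* member of $\mathcal F$ lies within $\rho$ of the polytope $\operatorname{conv}\{\pm\xi_j\}$.

Now take a seed satisfying (10). With $\mathbf A'=A_1\otimes\dots\otimes A_{m-1}\otimes I$ and $\mathbf B=B_1\otimes\dots\otimes B_m$,

$$\gamma=(\hat a_1^T\otimes\dots\otimes\hat a_{m-1}^T\otimes I)\,\mathbf A'\operatorname{diag}(M)\mathbf B^T(\hat b_1\otimes\dots\otimes\hat b_m).$$

Lemma 2(a), (8) and (10) give $\|\gamma-\mu_je_{j1}\|=O(\zeta)$, and the same holds for $\gamma'$. This seed is not discarded, and its vector $w$ in Lemma 4 is within $O(\zeta)$ of the coordinate vector $e_j$ in $\ell_1$. So every $\pm\xi_j$ is within $\rho$ of a member of $\mathcal F$.

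Suppose $f$ is farther than $12K^2\rho$ from all $\pm\xi_j$. Then (15) contains a $\rho$-approximation of every vertex of the polytope. Thus $f$ is within $2\rho$ of (15) and is not kept.

Suppose instead that $\|f-\xi_j\|_\alpha\le\rho$. Each $f'$ generating (15) is within $\rho$ of some $\sum_lw_l\xi_l$ with $\|w\|_1\le1$. By (12), $\|w-e_j\|\ge9K\rho$. Since $\|w-e_j\|_1\le2(1-w_j)$, we have $1-w_j\ge9K\rho/2$. This inequality is preserved by convex combinations. By (12) again, the distance from $f$ to (15) is at least $9\rho/2-2\rho$, so $f$ is kept.

Finally, $\|\xi_j\pm\xi_l\|_\alpha\ge\sqrt2/K$ for $j\ne l$. For small $\zeta$, the selection therefore retains exactly one vector for each $j$. ∎

#### 2.2.4. Dictionary Atom Update Step

Suppose we have estimates with $\|f_l-\chi_l\xi_l\|_\alpha\le\tau$ and $\frac14\le|\chi_l|\le1$ for all $l$. For each $j$, consider the convex problem

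$$\text{(P2)}\quad\text{find }\varphi\ \text{ s.t. }\ \|\varphi\|_\alpha\le5K,\qquad|\langle\varphi,f_l\rangle_\alpha-\delta_{jl}|\le5K\tau\ \ \forall\, l,$$

where $\delta_{jl}$ is the Kronecker delta. By (12), some $\varphi$ with $\|\varphi\|_\alpha\le4K$ satisfies $\langle\varphi,\chi_l\xi_l\rangle_\alpha=\delta_{jl}$ for all $l$. Hence (P2) is strictly feasible. Every solution satisfies

$$z[\varphi](l,t)=\frac{\sigma_{lt}}{\sigma_{l1}}\langle\varphi,\xi_l\rangle_\alpha,\qquad\Big|\langle\varphi,\xi_l\rangle_\alpha-\frac{\delta_{jl}}{\chi_j}\Big|\le40K\tau,\qquad\|z[\varphi]\|=O(1).\tag{16}$$

We perform the following operations for all $j$ in parallel, using the same bands for every $j$.

1. Solve (P2) with the vectors of Proposition 2 and $\tau=12K^2\rho$, obtaining $\varphi$.
2. Start from the vector $b$ in (14) that produced $f_j$. Multiply it by $Y^{u'v}[\varphi]$ for a new row band $u'$, then by $Y^{u'v'}[\varphi]^T$ for a new column band $v'$, and so on. Perform $t_*+1$ multiplications, where $t_*=\lceil\log_2p\rceil$, normalizing each vector.
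3. Repeat each of the last two multiplications, with the same input and another new output band. Apply (13) to the two outputs, obtaining $\tilde f_j$.
4. Solve (P2) with the vectors $\tilde f_l$ and $\tau=\eta^{1/3}$, obtaining $\tilde\varphi$. Form $\operatorname{Av}_i\tilde\varphi_iR(y_i)$, set the rows and columns of all used bands to zero, and let $E_j$ be a best rank-$r$ approximation of the result.
5. Output $R(\hat d_j)=E_j/\|E_j\|_F$ and $\hat c_j=\|E_j\|_F\,\tilde f_j$.

The final normalized truncated SVD has the same form as the atom update in [1].

**Proposition 3** *Whp, for every $j$ and with a common sign, $\|\hat d_j\mp d_j\|=O(\eta^{1/3})$ and $\|\hat c_j\mp c_j\|_\alpha=O(\eta^{1/3})$.*

*Proof:* Fix $j$, let $\nu=z[\varphi]$, and call $\{j\}\times[r]$ the *block*. For small $\zeta$, (16) shows that $|\nu_k|\le1/8$ outside the block and $|\langle\varphi,\xi_j\rangle_\alpha|\le9/8$.

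After $t$ multiplications, the iterate is a positive multiple of $G_t\gamma_t$. Here $G_t$ is the sketch of its band, and $\gamma_t$ is a unit vector independent of $G_t$. By (2), $\gamma_{t+1}$ is the normalization of $\nu\odot G_t^TG_t\gamma_t$. By (6), $\|G_t^TG_t\gamma_t-\gamma_t\|_\infty\le\eta_0$. For $t=0$, we apply this bound to all seeds before selection. Since $\|\nu\|=O(1)$,

$$\gamma_{t+1}=\frac{\nu\odot\gamma_t+e_t}{\|\nu\odot\gamma_t+e_t\|},\qquad\|e_t\|=O(\eta_0).\tag{17}$$

Let $\lambda_t=\|\nu\odot\gamma_t\|$. Let $\gamma$ and $\gamma'=\gamma_0$ be the unit vectors associated with $f_j$ in Lemma 4. Then

$$\lambda_0\ge\langle\gamma,\nu\odot\gamma_0\rangle=\langle\varphi,f^*\rangle_\alpha\ge\langle\varphi,f_j\rangle_\alpha-O(\sqrt\eta)\ge3/4.$$

By (17),

$$\lambda_{t+1}\ge\langle\gamma_t,\nu\odot\gamma_{t+1}\rangle=\langle\gamma_{t+1},\nu\odot\gamma_t\rangle\ge\lambda_t-2\|e_t\|.\tag{18}$$

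All quantities in (18) thus stay above $1/2$ for $t\le t_*$. If $\vartheta_t$ is the norm of $\gamma_t$ outside the block, (17) gives $\vartheta_{t+1}\le\vartheta_t/2+O(\eta_0)$. Hence $\vartheta_{t_*}$ and $\vartheta_{t_*+1}$ are $O(\eta_0)$.

The two bands introduced in operation 3 are independent of $\gamma_{t_*}$ and $\gamma_{t_*+1}$, so Lemma 4 applies to this pair. Its vector $w$ satisfies $\sum_{l\ne j}|w_l|=O(\eta_0)$. By (18),

$$\sum_lw_l\langle\varphi,\xi_l\rangle_\alpha=\langle\gamma_{t_*+1},\nu\odot\gamma_{t_*}\rangle\ge1/2.$$

Thus $\tilde\chi_j:=w_j$ has magnitude in $[\frac14,1]$, and $\|\tilde f_j-\tilde\chi_j\xi_j\|_\alpha=O(\sqrt\eta)$. This justifies the choice $\tau=\eta^{1/3}$ in operation 4.

By (16), $z[\tilde\varphi]$ is the sum of two vectors. The first has entries $\sigma_{jt}/(\tilde\chi_j\sigma_{j1})$ on the block and is zero elsewhere. The second has entries $O(\tau)$ and norm $O(1)$, so it is $O(\tau)$-spread because $\tau^2H\to\infty$. It is independent of the unused coordinates of the factors in (1). By Lemma 2(a) with $\ell=1$, it contributes $O(\tau)$ in spectral norm to the matrix in operation 4.

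The used bands contain $O(q\log p)$ coordinates. Whp each factor in (1) has norm $O(\sqrt{q\log p/p})=O(\eta)$ on them. The matrix in operation 4 is therefore within $O(\tau)$ of $R(d_j)/(\tilde\chi_j\sigma_{j1})$ in spectral norm.

Rank-$r$ truncation at most doubles this error. The difference then has rank at most $2r$, so its Frobenius norm is also $O(\tau)$. Finally, $\|d_j\|=1+O(\eta_0)$ by (6), and $1/(4\sqrt K)\le|\tilde\chi_j\sigma_{j1}|\le1$. Both claims follow, with the sign of $\tilde\chi_j$. ∎

#### 2.2.5. Overall Algorithm and Computational Cost

The algorithm uses $O(\log p)$ bands, which fit because $q\log p=o(p)$. The nets have constant size, so there are polynomially many seeds. Problems (P1) and (P2) have polynomial size and inverse polynomial slack, and the pruning test has constant slack. All three can be solved by the ellipsoid method. Counting arithmetic operations and SVDs, the total cost is polynomial in $p$. Its exponent depends on $K$ and $m$ and is far too large for practical use.

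### 2.3. Recovery Guarantees

**Theorem 1** *Fix $\varepsilon\in(0,1)$, $K\ge1$ and an even $m\ge2$. Let $r\le K$ and $n_1,n_2,N\le p^K$. Let $X$ be any fixed matrix satisfying (A1)–(A4), and draw $D$ from (1). Given $Y=DX$ and the parameters, the algorithm runs in polynomial time. With probability $1-p^{-\omega(1)}$, after a permutation and sign changes of the output pairs $(\hat d_j,\hat c_j)$,*

$$\|\hat d_j-d_j\|_2\le p^{-\varepsilon/50},\qquad\|\hat c_j-c_j\|_2\le p^{-\varepsilon/50}\|c_j\|_2\qquad\text{for all }j.\tag{19}$$

*Proof:* Combine Propositions 1–3 with $\eta^{1/3}=o(p^{-\varepsilon/50})$ and $\|c_j\|_\alpha\ge K^{-1/2}$. ∎

For exactly sparse codes, the assumptions take an elementary form.

**Corollary 1** *Fix $\delta\in(0,\frac12)$, $\kappa\ge1$ and an even $m\ge3\kappa/\delta$. Let $D$ follow (1) with $n_1=n_2$, $r\le\kappa$ and $J\le n^\kappa$. Let $N\ge n^m$ be polynomial in $n$, and let $X$ be any fixed matrix such that:*

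*(i) each column has between $1$ and $n^{1-\delta}$ nonzeros, with magnitudes in $[1/\kappa,\kappa]$;*

*(ii) $X$ has full row rank and condition number at most $\kappa$;*

*(iii) $|\langle x_i,x_l\rangle|\le n^{1/2-\delta}$ for $i\ne l$.*

*Let $\alpha N$ be the smallest number of nonzeros in a row. Then whp the algorithm recovers every atom and every row of $X$ in polynomial time, as in (19), with error $n^{-\delta/100}$.*

*Proof:* Take $\varepsilon=\delta$. The sparsest row has squared norm in $[\kappa^{-2}\alpha N,\kappa^2\alpha N]$. By (ii), all eigenvalues of $XX^T$ lie in $[\kappa^{-4}\alpha N,\kappa^4\alpha N]$. Each row thus has at most $\kappa^6\alpha N$ nonzeros. This gives (A1) and (A2) for $K\ge\kappa^{2m+6}$, and (i) gives (A3).

Since no column vanishes, $\alpha\ge1/(\kappa^6J)$. By (iii), the left side of (A4) is at most

$$\alpha^{-2}\big(p^{(1-2\delta)m}+p^{2m}/N\big)\le2\kappa^{12}p^{4\kappa+(1-2\delta)m}\le p^{(1-\delta/2)m}.$$

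Theorem 1 applies. ∎

For an example, take any support pattern with equal row counts and between $1$ and $n^{1-3\delta}$ entries per column, and fill it with random signs. If $N$ is a large enough polynomial, Hoeffding's inequality and Gershgorin's theorem give (i)–(iii) with $\kappa\ge2$. The corollary also covers every other choice of values that preserves (i)–(iii), whatever its biases or dependencies.

The next result shows that the structure of the atoms is essential.

**Proposition 4** *Let $X$ satisfy (A1)–(A4) with $J\ge2$, and obtain $X'$ by rotating its first two rows through the angle $\pi/8$. Then $X'$ satisfies (A1)–(A4) with $2^mK$ in place of $K$. Suppose $D$ has i.i.d. $\mathcal N(0,1/n)$ entries. Then every estimator fails to recover the atoms to error $1/6$, up to order and sign, with probability at least $\frac12-o(1)$ for one of $X$ and $X'$.*

*Proof:* Write $X'=UX$ with $U$ orthogonal. The rotation preserves (A1), (A3) and (A4), and increases the bounds in (A2) by at most $2^m$. The dictionary $D'=DU^T$ has the same law as $D$, and $D'X'=DX$. Whp the first atom of $D'$ is at distance at least $2\sin(\pi/16)-o(1)>1/3$ from every $\pm d_j$. On this event, one output cannot be correct for both dictionaries. ∎

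The obstruction also occurs within the class of Corollary 1 when $\kappa\ge2$. If $X$ has entries in $\{0,\pm1\}$ and its first two rows share a support, then $X'$ has the same supports and nonzero magnitudes in $[\frac12,2]$.

## 3. INVERSE PROBLEM: BLIND INPAINTING

Suppose each pixel of each signal is observed independently with a known probability $\theta$, independently of $D$. Guarantees for incomplete samples with random codes appear in [20]. For deterministic codes, we fill the missing pixels with zeros, divide by $\theta$, and run the same algorithm.

**Theorem 2** *In the setting of Theorem 1, suppose also that $\|x_i\|_2^2\le\theta p^{2-\varepsilon}$ for all $i$, and that $\alpha^2N\ge Jp^{2m+12}$. Then (19) holds with probability $1-O(p^{-2})$ when the algorithm uses only the observed pixels.*

For square atoms and $s$-sparse codes with bounded entries, an average of $O(sn^{\varepsilon/2})$ observed pixels per signal is therefore enough.

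*Proof:* Write the rescaled observed blocks as $\tilde Y_i^{uv}=Y_i^{uv}+Z_i^{uv}$. Given $D$, all entries of all $Z_i^{uv}$ are independent and centered. Two applications of the Gaussian tail bound show that whp every entry of $Y_i^{uv}$ has magnitude at most $\|x_i\|\log^2p/q$.

By (A1) and (A2), some entry of $X$ has magnitude at least $K^{-2}$. Hence $\theta\ge K^{-4}p^{\varepsilon-2}$ and $\|x_i\|/\theta\le K^2p^{2-\varepsilon}$. Each entry of $Z_i^{uv}$ thus has

$$\text{variance at most }p^{-3\varepsilon/4}\log^4p,\qquad\text{magnitude at most }K^2p^{2-\varepsilon}q^{-1}\log^2p.\tag{20}$$

Likewise, $\mathbb E\|\tilde Y_i^{uv}\|_F^2\le p^2$ and $\|\tilde Y_i^{uv}\|_F\le p^2$, where the expectation is over the sampling. The second-moment bound also holds for the unscaled submatrix used in operation 4.

Apart from (13), the algorithm reads the data only through two kinds of averages.

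- Equations (9) and (14) use $O(1)$ averages of Kronecker products of $m$ distinct blocks, contracted with unit vectors in (14). Each average is unbiased, with mean squared Frobenius error at most $p^{2m}/(\alpha^2N)$.
- Operations 2–4 use $O(J\log p)$ weighted averages. Each has weights of $\alpha$-norm $O(1)$, computed before the relevant pixels are read. Its mean squared Frobenius error is $O(p^2/(\alpha N))$.

These mean squared errors sum to $O(p^{-12})$. By Markov's inequality, all the errors are at most $p^{-5}$ with probability $1-O(p^{-2})$.

Such errors are absorbed in (8) and in the bound $\|(I-\Lambda_S)W_S\|\le2\zeta^2$, so Proposition 1 still holds. Each later normalized vector on a new band is within $O(p^{-5})$ of the normalized sketch of a vector $\gamma$ independent of that band. Here we use the discard rule after (14) and the lower bound in (18). The discrepancy is absorbed in $e_t$ in (17), and it changes the argument of (13) by $O(p^{-3})$. The error in operation 4 is also negligible.

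It remains to bound $a^TZ_i^{uv}b$ in (13), where $a$ and $b$ are the exact normalized sketches. They do not depend on the sampling in block $(u,v)$, and whp their entries are $O(q^{-1/2}\log p)$. By (20), the total variance and the largest summand are both at most $p^{-3\varepsilon/4}$ times a power of $\log p$. The scalar case of (5) gives $|a^TZ_i^{uv}b|\le\eta/4$ whp. Thus $|e_i'|\le\eta$ in Lemma 4, which is all its proof needs. Propositions 2 and 3 follow as before. ∎

## 4. CONCLUSIONS

We showed that random atoms of bounded rank can be recovered in polynomial time from any fixed code matrix satisfying (A1)–(A4). This covers arbitrary polynomial overcompleteness, nearly linear sparsity for square atoms, and randomly missing pixels. The same conditions do not determine an unstructured dictionary, so the model of [1] changes what can be learned.

The result concerns a new and expensive algorithm, and does not establish global convergence of the method in [1]. It remains open whether one can allow growing rank, very unequal atom frequencies or codes that depend on the dictionary, and whether (A4) is necessary for efficient recovery.

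## 5. REFERENCES

[1] S. Ravishankar, B. E. Moore, R. R. Nadakuditi, and J. A. Fessler, "Efficient learning of dictionaries with low-rank atoms," in *Proc. IEEE GlobalSIP*, 2016.

[2] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.

[3] S. Arora, R. Ge, and A. Moitra, "New algorithms for learning incoherent and overcomplete dictionaries," in *Proc. COLT*, 2014.

[4] A. Agarwal, A. Anandkumar, and P. Netrapalli, "A clustering approach to learn sparsely-used overcomplete dictionaries," arXiv:1309.1952, 2013.

[5] B. Barak, J. A. Kelner, and D. Steurer, "Dictionary learning and tensor decomposition via the sum-of-squares method," in *Proc. STOC*, 2015.

[6] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *Proc. FOCS*, 2016.

[7] A. Novikov and S. White, "Dictionary learning for the almost-linear sparsity regime," arXiv:2210.10855, 2022.

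[8] P. Awasthi and A. Vijayaraghavan, "Towards learning sparsely used dictionaries with arbitrary supports," in *Proc. FOCS*, 2018.

[9] A. Christie, M. Moscoso, A. Novikov, G. Papanicolaou, and C. Tsogka, "Iterative atom refinement: A monotonicity principle for dictionary learning," arXiv:2609.23812, 2026.

[10] C. J. Hillar and F. T. Sommer, "When can dictionary learning uniquely recover sparse data from subsamples?," arXiv:1106.3616, 2011.

[11] R. Gribonval and K. Schnass, "Dictionary identification: Sparse matrix-factorization via $\ell_1$-minimization," *IEEE Trans. Inform. Theory*, vol. 56, no. 7, pp. 3523–3539, 2010.

[12] A. Bhaskara and W. M. Tai, "Approximate guarantees for dictionary learning," in *Proc. COLT*, 2019.

[13] I. Domanov and L. De Lathauwer, "On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms," arXiv:1808.02423, 2018.

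[14] N. Johnston, B. Lovitz, and A. Vijayaraghavan, "Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond," arXiv:2212.03851, 2022.

[15] J. Dastidar, T. Weicht, and A. S. Wein, "Improving the threshold for finding rank-1 matrices in a subspace," arXiv:2504.17947, 2025.

[16] A. Anandkumar, D. Hsu, and S. M. Kakade, "A method of moments for mixture models and hidden Markov models," in *Proc. COLT*, 2012.

[17] M. B. Cohen, J. Nelson, and D. P. Woodruff, "Optimal approximate matrix product in terms of stable rank," in *Proc. ICALP*, 2016.

[18] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *Proc. STOC*, 2012.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[20] T. V. Nguyen, A. Soni, and C. Hegde, "On learning sparsely used dictionaries from incomplete samples," arXiv:1804.09217, 2018.
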